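# NECESSARY CONDITIONS FOR MULTIOBJECTIVE PROBLEMS WITH CONTINUOUS DIFFERENTIAL INCLUSIONS UNDER A SPANNING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiobjective optimal control problem with a general preference, a Lipschitzian objective, a closed endpoint set, and a nonconvex, possibly unbounded differential inclusion. The sub-Lipschitz assumption is replaced by uniform continuity in the state, with an arbitrary modulus, and a uniform spanning condition. The latter asks that the directions in which the inclusion is Lipschitzian from one side, together with the available changes of velocity, generate the state space. We obtain a bounded measurable adjoint function which satisfies the Weierstrass condition and, along the Lipschitz directions, the Euler–Lagrange and transversality conditions. The theorem of Bellaassali and Jourani is a special case. Examples show that the adjoint function may have infinite variation on every interval and that neither assumption can be omitted.

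**Key words.** multiobjective optimal control, preference, non-Lipschitzian differential inclusion, Euler–Lagrange inclusion, Weierstrass condition

**AMS subject classifications.** 49K21, 49J53, 90C29

## 1. Introduction.

Given a mapping $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, a closed set $S\subset\mathbb R^n\times\mathbb R^n$, and a multivalued mapping $F$, we consider the problem

$$
\text{(P)}\qquad \min f(x(a),x(b)),\qquad (x(a),x(b))\in S,\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e. }t\in[a,b],
$$

in which the values of $f$ are compared by a preference $\prec$.

Zhu [19] gave Hamiltonian necessary conditions for (P) when $F$ is bounded, Lipschitzian, and convex-valued. Bellaassali and Jourani [2, Theorem 3.1], extending a scalar theorem of Ioffe [10], allowed unbounded and nonconvex values. They obtained an absolutely continuous adjoint arc satisfying the Euler–Lagrange, transversality, and Weierstrass conditions. Their assumptions are that the preference is regular and that $F$ is sub-Lipschitzian in the sense of Loewen and Rockafellar [12].

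For scalar problems, Clarke [5], Bettiol, Boccia, and Vinter [3], and Ioffe [11] later localized the Lipschitz assumption in the velocity. These theorems still require a Lipschitz estimate in every direction of the state space.

Several other results go outside the Lipschitz framework.

- State constraints [18] and the nonregular mixed constraints of Dubovitskii and Milyutin (see [7]) lead to adjoint functions of bounded variation.
- Sussmann [17] admits non-Lipschitzian vector fields, provided that the reference field has a generalized differential along the trajectory.
- For very irregular Lagrangians, changes of time give du Bois-Reymond and radial Weierstrass conditions [1], [4].

Our purpose is to show that a Lipschitz estimate is needed only in directions which the control cannot reach, and there only from one side. In the other directions uniform continuity is enough. We call a vector field admissible if $F$ satisfies a one-sided slope condition along it. We assume that finitely many admissible fields, together with the velocities in $F(t,z(t))-\dot z(t)$, generate $\mathbb R^n$ uniformly along the solution $z$.

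Under these assumptions we prove the Weierstrass condition, an adjoint inequality for each admissible field, and transversality along the directions that these fields span at the endpoints. The usual Euler–Lagrange inclusion holds on every time interval on which $F$ is sub-Lipschitzian. In particular, the theorem of [2] is recovered.

The result also applies to problems which have no nonzero adjoint function of bounded variation (Example 2). For continuous, compact-valued, autonomous inclusions, the spanning condition can be replaced by a pointwise condition on the Hamiltonian (Corollary 3.2).

Section 2 collects the tools. Section 3 contains the theorem, its corollaries, and the examples. The proof occupies section 4, and three technical points are left to the appendix.

## 2. Background.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d$ for distances, and co for the convex hull. An *arc* is an element of $W^{1,1}=W^{1,1}([a,b],\mathbb R^n)$, normed by $\|x\|=|x(a)|+\int|\dot x|$. Integrals without limits are over $[a,b]$.

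A vector $\zeta$ is a Fréchet normal to a closed set $C$ at $c\in C$ if $\langle\zeta,c'-c\rangle\le o(|c'-c|)$ for $c'\in C$. The limits of Fréchet normals at points tending to $c$ form the limiting normal cone $N(C;c)$. The corresponding limiting subdifferential is denoted by $\partial$. We set

$$
G(t)=\{(x,v):v\in F(t,x)\},\qquad H(t,x,y)=\sup_{v\in F(t,x)}\langle y,v\rangle,
$$

$$
D^*F(t,x,v)(y)=\{q:(q,-y)\in N(G(t);(x,v))\}.
$$

We use the following facts from [16], where $g,g_1,g_2$ are locally Lipschitzian.

- The mappings $N(C;\cdot)$ and $\partial g$ have closed graphs.
- One has $\partial(g_1+g_2)\subset\partial g_1+\partial g_2$, and $\partial g\subset L\mathbb B$ if $g$ has Lipschitz constant $L$.
- If $c$ minimizes $g$ locally on $C$, then $0\in\partial g(c)+N(C;c)$.
- A measurable mapping with nonempty closed values has a pointwise dense sequence of measurable selections, and nearest points in it can be selected measurably.

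LEMMA 2.1 (see [8]). *Let $J\ge0$ be lower semicontinuous on a complete metric space, let $J(\omega^0)<\infty$, and let $\eta>0$. Then there is a point $\omega^1$ which minimizes $J+\eta d(\cdot,\omega^1)$ and satisfies $J(\omega^1)+\eta d(\omega^1,\omega^0)\le J(\omega^0)$.*

LEMMA 2.2. *Let $G\subset\mathbb R^n\times\mathbb R^n$ be closed, $U$ open, and $X$ and $L$ continuous. Suppose that at each $(x,v)\in G\cap U$ the contingent cone to $G$ contains a vector $(X(x),v')$ with $|v'|\le L(x,v)$. Then $\langle q,X(x)\rangle\le L(x,v)|y|$ for all $(x,v)\in G\cap U$ and $(q,y)\in N(G;(x,v))$.*

*Proof.* A Fréchet normal satisfies $\langle q,X(x)\rangle+\langle y,v'\rangle\le0$. The resulting estimate passes to the limit. □

LEMMA 2.3. *Let $y_l\to y$ weakly in $L^1([a,b],\mathbb R^j)$, and let $(y_l(t))$ be bounded for almost every $t$. Then, for almost every $t$, $y(t)$ is a convex combination of $j+1$ cluster points of $(y_l(t))$.*

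*Proof.* The cluster set $Q(t)$ is compact, and $d(y_l(t),Q(t))\to0$. By Mazur's lemma, suitable convex combinations of the tails of $(y_l)$ converge to $y$ almost everywhere. Hence $y(t)\in\operatorname{co}Q(t)$, and Carathéodory's theorem applies. □

LEMMA 2.4. *Let $g_l$ be absolutely continuous real functions with $\dot g_l\le\phi_l$, where $\phi_l\ge0$ is summable. Then*

$$\|g_l\|_\infty\le|g_l(a)|+|g_l(b)|+\int\phi_l .$$

*Suppose also that $\phi_l=\phi$ for all $l$, that $g_l(a)$ and $g_l(b)$ converge, and that $g_l$ converges weakly in $L^1$. Then the weak limit has a representative $g$ which is the sum of an absolutely continuous and a nonincreasing function. Moreover, $g_l(t)\to g(t)$ outside a countable subset of $(a,b)$.*

*Proof.* We have $g_l(b)-\int\phi_l\le g_l(t)\le g_l(a)+\int\phi_l$. For the second assertion, apply Helly's theorem to the nonincreasing functions $g_l(t)-\int_a^t\phi$. Any two pointwise limits of subsequences agree almost everywhere, and hence at their interior points of continuity. □

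## 3. The main result.

Let $\prec$ be a binary relation on $\mathbb R^m$, and put $\mathcal L(r)=\{r':r'\prec r\}$. For a feasible arc $z$ we write $\bar c=(z(a),z(b))$ and $\bar r=f(\bar c)$. The arc $z$ is a *local solution* of (P) if no feasible $x$ in some $W^{1,1}$-neighborhood of $z$ satisfies $f(x(a),x(b))\prec\bar r$.

We always assume that $f$ is Lipschitzian near $\bar c$, that $S$ is closed, and that $t\mapsto G(t)$ is closed-valued and measurable.

Fix a summable function $\kappa\ge1+|\dot z|$ and a measurable radius $R:[a,b]\to(0,+\infty]$ with $\operatorname{ess\,inf}R/\kappa>0$. The main case is $R\equiv+\infty$. For integers $l\ge1$, let $R_l=(1/R+1/(l\kappa))^{-1}$. Then

$$
R_l\le l\kappa,\qquad R_l\uparrow R,\qquad \operatorname{ess\,inf}\,(R_{l+1}-R_l)/\kappa>0. \tag{1}
$$

DEFINITION 3.1. *$F$ is uniformly continuous along $z$ if there are $\varepsilon>0$ and nondecreasing functions $\rho_l\ge0$, with $\rho_l(0+)=0$, such that for every $l$ and almost every $t$*

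$$
d(v,F(t,x'))\le\kappa(t)\rho_l(|x-x'|) \tag{2}
$$

*whenever $x,x'\in z(t)+\varepsilon\mathbb B$, $v\in F(t,x)$, and $|v-\dot z(t)|\le R_l(t)$.*

DEFINITION 3.2. *Let $X:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be a $C^1$ field such that $X(a,\cdot)$ and $X(b,\cdot)$ are constant. It is admissible if there are $\varepsilon',L>0$ such that for almost every $t$*

$$
\langle q,X(t,x)\rangle\le L\big(\kappa(t)+|v-\dot z(t)|\big)|y| \tag{3}
$$

*whenever $(q,y)\in N(G(t);(x,v))$, $|x-z(t)|<\varepsilon'$, and $|v-\dot z(t)|<R(t)$.*

By Lemma 2.2, (3) holds if each velocity can be continued, at the indicated rate, when $x$ moves forward along $X$. Nothing is required of $-X$. A field may vanish outside a time interval, so the useful directions may change with time.

We write $\bar X(t)=X(t,z(t))$ and

$$
h_l(t,y)=\max\{\langle y,v-\dot z(t)\rangle: v\in F(t,z(t)),\ |v-\dot z(t)|\le R_l(t)\}\ \ge0 .
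$$

DEFINITION 3.3. *A set $\mathcal X$ of admissible fields satisfies the spanning condition if there are $X_1,\dots,X_d\in\mathcal X$, an integer $l_0$, and a constant $C_0$ such that for almost every $t$*

$$
|y|\le C_0\Big(\sum_{j=1}^d|\langle y,\bar X_j(t)\rangle|+\frac{h_{l_0}(t,y)}{\kappa(t)}\Big)\qquad\forall y\in\mathbb R^n. \tag{4}
$$

If $F$ is bounded, $\kappa$ is constant, and $R\equiv+\infty$, then (4) says that a fixed ball about the origin lies in

$$\sum_j[-1,1]\bar X_j(t)+\operatorname{co}F(t,z(t))-\dot z(t).$$

In all cases, (4) holds if the vectors $\bar X_j(t)$ span $\mathbb R^n$ for every $t$.

Given $\mathcal X$, we put

$$
E(t)=\{\bar X(t):X\in\mathcal X\}^\perp,\qquad Y=E(a)^\perp\times E(b)^\perp,\qquad S_0=S\cap(\bar c+Y),
$$

$$
W(t)=\{y:\langle y,v-\dot z(t)\rangle\le0\ \text{ for all }v\in F(t,z(t))\text{ with }|v-\dot z(t)|<R(t)\}.
$$

The role of the coderivative along $X$ is played by

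$$
\sigma_X(t,y)=\limsup\ \langle q,X(t,x)\rangle .
$$

The upper limit is taken over $(q,y')\in N(G(t);(x,v))$ as $(x,v,y')\to(z(t),\dot z(t),y)$, with constant sequences allowed and $\sup\emptyset=-\infty$. The function $\sigma_X(t,\cdot)$ is upper semicontinuous, and $\sigma_X(t,y)\le L\kappa(t)|y|$.

Let $\hat\sigma_X(t,y)$ be the supremum of $\sum\alpha_j\sigma_X(t,y_j)$ over all finite convex combinations $y=\sum\alpha_jy_j$ with $\alpha_j>0$ and $y_j\in W(t)\cap(y+E(t))$. If $E(t)=\{0\}$, then $\hat\sigma_X(t,\cdot)=\sigma_X(t,\cdot)$ on $W(t)$.

Of the preference we ask only that $\bar r\in\operatorname{cl}\mathcal L(\bar r)$. We choose any closed sets $\Theta_k\subset\mathcal L(\bar r)$ with $d(\bar r,\Theta_k)\to0$, and we put

$$
N_\Theta=\limsup_{k\to\infty,\ \theta\to\bar r}N(\Theta_k;\theta).
$$

*Remark* 3.1. The use of such families of sets is known; see [13], [6]. A preference is regular in the sense of [2] if $r\in\operatorname{cl}\mathcal L(r)$ for all $r$, and $\operatorname{cl}\mathcal L(r')\subset\mathcal L(r)$ whenever $r'\prec r$. In that case we may take $\Theta_k=\operatorname{cl}\mathcal L(r_k)$ with $r_k\prec\bar r$ and $r_k\to\bar r$. Then $N_\Theta$ is contained in the cone

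$$\tilde N(\operatorname{cl}\mathcal L(\bar r),\bar r)=\limsup_{r,\theta\to\bar r}N(\operatorname{cl}\mathcal L(r);\theta)$$

used in [2].

THEOREM 3.1. *Let $z$ be a local solution of* (P), *and let $(\Theta_k)$ be as above. Suppose that $F$ is uniformly continuous along $z$ and that $\mathcal X$ is a set of admissible fields satisfying the spanning condition. Then there exist $\lambda\ge0$, a unit vector $w\in N_\Theta$, and a bounded measurable function $p:[a,b]\to\mathbb R^n$ with $(p(a),p(b))\in Y$ such that*

$$
\lambda+|p(a)|+|p(b)|+\int|p|>0, \tag{5}
$$

$$
(p(a),-p(b))\in\lambda\,\partial\langle w,f\rangle(\bar c)+N(S_0;\bar c), \tag{6}
$$

$$
p(t)\in W(t)\quad\text{a.e.} \tag{7}
$$

*Moreover, for each $X\in\mathcal X$, the function $\langle p,\bar X\rangle$ coincides at $a$, at $b$, and almost everywhere with a function $p_X$ which is the sum of an absolutely continuous and a nonincreasing function, and*

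$$
\dot p_X(t)\le\langle p(t),\dot{\bar X}(t)\rangle+\hat\sigma_X(t,p(t))\quad\text{a.e.} \tag{8}
$$

For $R\equiv+\infty$, (7) is the full Weierstrass condition $\langle p(t),\dot z(t)\rangle=H(t,z(t),p(t))$.

*Remark* 3.2. If both $X$ and $-X$ belong to $\mathcal X$, then $p_X$ is absolutely continuous on $[a,b]$. Indeed, two nonincreasing functions with an absolutely continuous sum are themselves absolutely continuous. Thus, if $\mathcal X=-\mathcal X$, (5) improves to $\lambda+\int|p|>0$. With one-sided fields, jumps at the endpoints may account for (5), as happens with state constraints.

The theorem is proved in section 4. We first draw some consequences.

COROLLARY 3.1. *In Theorem* 3.1, *let $\mathcal X$ consist of all admissible fields. Let $I$ be a relatively open interval of $[a,b]$. Suppose that, for some $L$ and almost every $t\in I$,*

$$
d(v,F(t,x'))\le L\big(\kappa(t)+|v-\dot z(t)|\big)|x-x'| \tag{9}
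$$

*whenever $x,x'\in z(t)+\varepsilon\mathbb B$, $v\in F(t,x)$, and $|v-\dot z(t)|<R(t)$. Then $p$ may be taken locally absolutely continuous on $I$, and*

$$
\dot p(t)\in\operatorname{co}D^*F(t,z(t),\dot z(t))(-p(t))\quad\text{a.e. }t\in I. \tag{10}
$$

*If $I=[a,b]$, then the continuity and spanning assumptions hold automatically, and $S_0=S$.*

*Proof.* For almost every $t\in I$, Lemma 2.2 gives $|q|\le L(\kappa+|v-\dot z|)|y|$ for the normals considered in Definition 3.2. Hence $X=\chi(t)e$ is admissible for every $e\in\mathbb R^n$ and every $C^1$ function $\chi$ whose support in $[a,b]$ lies in $I$. So $E(t)=\{0\}$ on $I$, and Remark 3.2 gives the absolute continuity.

Where $\chi=1$, the bound on $|q|$ shows that $\sigma_X(t,p(t))$ is the support function, evaluated at $e$, of the compact set $D^*F(t,z(t),\dot z(t))(-p(t))$. Applying (8) to a countable dense set of vectors $e$ gives (10).

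If $I=[a,b]$, take $\rho_l(s)=L(1+l)s$ in (2) and the coordinate vectors in (4). □

*Remark* 3.3. Suppose that $F$ is measurable in $t$ and sub-Lipschitzian at $z$ with modulus $k(t)+\beta N$, as in [2]. Then (9) holds on $[a,b]$ with $\kappa=1+|k|+|\dot z|$ and $R\equiv+\infty$. After restriction to a smaller closed tube about $z$, the graph of $F$ is closed and measurable, because $d(v,F(t,x))$ is a Carathéodory function there. Corollary 3.1 and Remark 3.1 therefore give conditions (2)–(4) of [2, Theorem 3.1].

The Hamiltonian inclusion of that theorem follows as it does there. For convex-valued sub-Lipschitzian $F$, the pointwise duality theorem of [15], [10] states that

$$
\operatorname{co}D^*F(t,z(t),\dot z(t))(-y)\subset\operatorname{co}\{q:(-q,\dot z(t))\in\partial H(t,z(t),y)\}.
$$

A finite radius $R$ gives stratified conditions as in [5]. We do not treat the more general tempered growth assumptions of [5], [11].

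COROLLARY 3.2. *Let $F$ be independent of $t$ and Hausdorff continuous, with nonempty compact values. Take $\kappa$ constant and $R\equiv+\infty$. Let $z$ be a local solution of* (P), *let $(\Theta_k)$ be as above, and let $\mathcal X$ be a set of admissible fields such that*

$$
H(z(t),y)\ne0\qquad\forall t\in[a,b],\ \ \forall y\in E(t)\setminus\{0\}. \tag{11}
$$

*Then the conclusions of Theorem* 3.1 *hold, with $H(z(t),p(t))$ almost everywhere equal to a constant.*

*Proof.* We use the classical change of time. Add a state variable $\tau$ with $\tau(a)=a$ and $\tau(b)=b$, and consider the inclusion

$$
(\dot x,\dot\tau)\in\{(\alpha v,\alpha):v\in F(x),\ \tfrac12\le\alpha\le\tfrac32\}.
$$

The arc $(z(t),t)$ is a local solution of the new problem (see the appendix), and (2) holds.

The new graph is a diffeomorphic image of $G\times\mathbb R\times[\frac12,\frac32]$. Hence its normals $(q,q_0,y,y_0)$ at $(x,\tau,\alpha v,\alpha)$ satisfy $q_0=0$ and $(q,\alpha y)\in N(G;(x,v))$. So the fields $\pm(0,1)$ and $(X,0)$, for $X\in\mathcal X$, are admissible. Their functions $\hat\sigma$ are bounded above by $0$ and by $\hat\sigma_X$, respectively.

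Since $\langle y,\dot z\rangle\le H(z,y)$, the new function $h_l$ is at least $\frac12|H(z(t),y)+y_0|$ for large $l$. By (11) and compactness, there are finitely many $X_j\in\mathcal X$ for which

$$\sum_j|\langle y,\bar X_j(t)\rangle|+|H(z(t),y)|$$

has a positive minimum over $t\in[a,b]$ and $|y|=1$. This gives (4) for the new problem.

Theorem 3.1 now yields $\lambda$, $w$, and $(p,p_0)$. By (8), $p_0$ is constant. By (7), $\langle p,\dot z\rangle=H(z,p)=-p_0$ almost everywhere. In particular, $p=0$ forces $p_0=0$, so (5) holds for $(\lambda,p)$. The other conditions follow by dropping the last coordinate. □

*Example* 1 (layered media). Let $F$ be as in Corollary 3.2. Suppose that it is Lipschitzian in $(x_1,\dots,x_{n-1})$, uniformly in $x_n$. Take $\mathcal X=\{\pm e_1,\dots,\pm e_{n-1}\}$. Then (11) reads $H(z(t),\pm e_n)\ne0$. This holds if all velocities cross the layers in the same sense. It also holds if both senses are available, in which case $z$ may touch or follow the layers on an arbitrary set of times.

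The components $p_1,\dots,p_{n-1}$ are absolutely continuous and the Hamiltonian is constant. If $F$ depends only on $x_n$, these components are constant too. This is the Hamiltonian form of Snell's law, here for a merely continuous medium with nonconvex velocity sets.

In the next three examples $[a,b]=[0,1]$ and $n=2$. We minimize $x_2(1)$, in the usual order, subject to $x(0)=0$ and $x_1(1)=0$. We take

$$z=0,\quad \kappa=1,\quad R\equiv+\infty,\quad \Theta_k=(-\infty,-1/k],\quad \mathcal X=\{\pm e_2\}.$$

Since $F$ will not depend on $x_2$, these fields are admissible, and (6) and (8) give $p_2=-\lambda$.

*Example* 2 (an adjoint function of infinite variation). Let $g=\sum_{j\ge0}g_j$ with $g_j(t)=2^{-j/2}\cos(2^jt)$, and let

$$
F(t,x)=\big\{\big(u,\ g(t)u+14|x_1|^{1/2}\big):u\in\{-1,0,1\}\big\}.
$$

For a feasible arc, let $\phi_j$ be the truncation of $x_1$ to $[-2^{-j},2^{-j}]$. Integration by parts gives $|\int g_j\dot\phi_j|\le2^{j/2}\int|\phi_j|$. Also,

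$$
\Big|\int g_j(\dot x_1-\dot\phi_j)\Big|\le2^{-j/2}\operatorname{meas}\{|x_1|>2^{-j}\}\le2^{j/2}\int|\phi_j| .
$$

Summing two geometric series gives $\sum_j2^{j/2}\min(s,2^{-j})\le7\sqrt s$ for $s\ge0$. Hence $|\int g\dot x_1|\le14\int|x_1|^{1/2}$, and $z$ is a global solution.

Both (2) and (4) hold, the latter because $h_l(t,y)=|y_1+g(t)y_2|$ for large $l$. Condition (7) forces $p=\lambda(g,-1)$ almost everywhere, and then (5) gives $\lambda>0$.

The function $g$ has no finite derivative at any point [9], so it has infinite variation on every interval. Thus the conclusion of [2, Theorem 3.1] is false for this problem, and Theorem 3.1 cannot be stated with $p$ of bounded variation.

*Example* 3 (the spanning condition cannot be omitted). Let

$$F(t,x)=\{(t^2u,\ tu+|x_1|^{1/3}):|u|\le1\}.$$

Feasible arcs satisfy $|x_1(t)|\le t^3$. Therefore

$$\int tu=\int\frac{\dot x_1}{t}=\int\frac{x_1}{t^2}\ge-\int|x_1|^{1/3},$$

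and $z$ is a global solution. Condition (2) holds, and (4) holds on $[\tau,1]$ for each $\tau>0$. But (7) gives $p_1=\lambda/t$, so no summable $p$ satisfies (5)–(8).

*Example* 4 (upper semicontinuity is not enough). Let $F(x)=\{-1,0,1\}\times\{0\}$ for $x_1\ne0$, and add the two points $(\pm1,-1)$ when $x_1=0$. The graph is closed and (4) holds.

Since $\dot x_1=0$ almost everywhere on $\{x_1=0\}$, every trajectory has $\dot x_2=0$. So $z$ is a global solution. But (7) gives $p_1=0$ and $\lambda=0$, contrary to (5).

## 4. Proof of Theorem 3.1.

The proof has two parts, each in two steps. Part 1 gives approximate conditions and does not use (4). Part 2 passes to the limit.

We decouple the state by a quadratic penalty, following Clarke [5]. The main difficulty is that, without a Lipschitz estimate, the approximate adjoint arcs could concentrate on small sets of times. To prevent this, we contract the velocities toward $\dot z$ by a factor $1-s$, and a barrier keeps all errors much smaller than $s$. This device is suggested by the use of strict subsolutions in convex integration [14]. Variation of $s$ then yields an integral estimate for $h_l(t,p(t))$, which controls concentration.

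Only the values of $f$ near $\bar c$ matter, so we may assume that $f$ is globally Lipschitzian. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ onto $Y$, and let $\Pi'=\mathrm{Id}-\Pi$.

**Part 1** (approximate conditions).

PROPOSITION 4.1. *For each integer $l\ge1$ and each $\gamma\in(0,1)$ there exist arcs $x$ and $p$, a measurable selection $(u,v)$ of $G$, a measurable function $\pi\ge0$, an integer $k\ge l$, and points $c\in S_0$, $\theta\in\Theta_k$, $\zeta\in Y$, $\xi\in\mathbb R^m$ such that*

(a) $\|x-z\|+\|u-z\|_\infty+\int|v-\dot z|+|c-\bar c|+|\theta-\bar r|\le\gamma$;

(b) $|v-\dot z|\le R_{l+2}$ *and* $|\dot x-\dot z|\le|v-\dot z|+\kappa$ *a.e.*;

(c) $\frac12\le|\zeta|+|\xi|+\int\kappa|p|\le2$;

(d) $d\big((\dot p,p),N(G(t);(u,v))\big)\le\pi$ *a.e.*;

(e) $\int\big(h_l(t,p)+\kappa\pi+|\dot p|\,|x-u|\big)\le\gamma$;

(f) $|\Pi(p(a),-p(b))-\zeta|\le\gamma$, $\ \zeta\in\partial\langle\xi,f\rangle(c)+N(S_0;c)+\gamma\mathbb B$, *and* $\xi\in N(\Theta_k;\theta)+\gamma\mathbb B$.

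*Step* 1 (*two applications of Ekeland's principle*). Write $\rho=\rho_{l+2}$. Let $\eta>0$ be so small that $z$ is optimal among feasible arcs with $\|x-z\|\le\eta$, that $3\eta<\min(\varepsilon,\frac12)$, and that

$$
(\rho(3\eta)+3\eta)\kappa<\min(R_{l+1}-R_l,\ R_{l+2}-R_{l+1})\quad\text{a.e.} \tag{12}
$$

This is possible by (1). Further smallness conditions on $\eta$, depending only on $l$, $\gamma$, and the data, appear in Step 2. Put

$$
\Gamma(t)=\{(u,v)\in G(t):|u-z(t)|\le\varepsilon,\ |v-\dot z(t)|\le R_{l+2}(t)\}.
$$

Let $\Omega$ be the set of all

$$
\omega=(x,u,v,c,\theta,\delta,s)\in W^{1,1}\times L^1\times L^1\times S_0\times\Theta_k\times[0,\infty)\times[0,1]
$$

such that, almost everywhere, $(u,v)\in\Gamma(t)$ and

$$
|\Delta|\le\delta\kappa,\qquad\text{where }\ \Delta=\dot x-\dot z-(1-s)(v-\dot z). \tag{13}
$$

Here $k\ge l$ is chosen so that $\Theta_k$ contains a point $\theta^0$ with $|\theta^0-\bar r|\le\eta^3/4$. With the sum of the norm distances, $\Omega$ is complete.

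Define the continuous penalty

$$
P(\omega)=\int\kappa\big(|x-u|^2+g(t,v)^2\big)+\big|\Pi'\big((x(a),x(b))-\bar c\big)\big|^2,
$$

where

$$
g(t,v)=\Big(\frac{|v-\dot z(t)|-R_{l+1}(t)}{\kappa(t)}+s-\delta\Big)^+ .
$$

Define also $J(\omega)=\psi(s,Z(\omega))$, where

$$
Z(\omega)=\big(\delta,\ \Pi((x(a),x(b))-c),\ f(c)-\theta\big),
$$

$$
\psi(s,Z)=\begin{cases}\dfrac{s^3}{s^2-|Z|^2/\eta^2}&\text{if }|Z|<\eta s,\\[1mm] 0&\text{if }s=0,\ Z=0,\\ +\infty&\text{otherwise.}\end{cases}
$$

The function $\psi$ is lower semicontinuous and positively homogeneous of degree one. It satisfies $\psi\ge s$ and is smooth on $\{|Z|<\eta s\}$.

The point $\omega^0=(z,z,\dot z,\bar c,\theta^0,0,\eta^2/2)$ belongs to the closed set $\Omega_0=\{P=0\}$, and $J(\omega^0)\le\eta^2$. Lemma 2.1 gives $\omega^1\in\Omega_0$ with $J(\omega^1)<\infty$, $d(\omega^1,\omega^0)\le\eta$, and

$$
J(\omega^1)\le J(\omega)+\eta\,d(\omega,\omega^1)\qquad\forall\omega\in\Omega_0. \tag{14}
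$$

The coordinate $s$ of $\omega^1$ is positive. Otherwise $Z(\omega^1)=0$, and together with $P(\omega^1)=0$ this gives

$$\dot x=v\in F(t,x)\ \text{a.e.},\qquad (x(a),x(b))=c\in S,\qquad f(c)=\theta\prec\bar r,$$

contrary to the optimality of $z$. Consequently there is $r_1\in(0,\eta]$ such that $|Z|<\eta s$ and $J$ is Lipschitzian on the ball of $\Omega$ with center $\omega^1$ and radius $2r_1$.

The continuity assumption gives the following property (see the appendix):

$$
d(\omega_i,\omega^0)\le2\eta\ \text{ and }\ P(\omega_i)\to0\quad\Longrightarrow\quad d(\omega_i,\Omega_0)\to0. \tag{15}
$$

For each integer $i\ge1$, apply Lemma 2.1 to $J+iP+2\eta d(\cdot,\omega^1)$ on the closed ball of radius $r_1$ about $\omega^1$, starting from $\omega^1$. We obtain a point $\omega_i$ which minimizes

$$
J+iP+3\eta\,d(\cdot,\omega_i) \tag{16}
$$

on that ball and satisfies

$$
J(\omega_i)+iP(\omega_i)+2\eta\,d(\omega_i,\omega^1)\le J(\omega^1).
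$$

In particular, $P(\omega_i)\to0$. By (14), (15), and the Lipschitz property of $J$,

$$
J(\omega^1)\le J(\omega_i)+\eta\,d(\omega_i,\omega^1)+o(1).
$$

Hence $\omega_i\to\omega^1$ and $iP(\omega_i)\to0$. For large $i$, $\omega_i$ is therefore a local minimizer of (16) on $\Omega$.

*Step* 2 (*variations*). Write $\omega_i=(x,u,v,c,\theta,\delta,s)$. Then $0<s\le3\eta$, $\delta\le2\eta$, and $\|x-z\|\le2\eta$. In this step, $C$ denotes constants which may depend on $l$ but not on $\eta$ or $i$.

Let $(\mu,\zeta,\xi)=\nabla_Z\psi(s,Z(\omega_i))$, and let $M$ be the norm of this vector. It is a positive multiple of $Z(\omega_i)$. Hence $\zeta\in Y$, $\mu\ge0$, and $\mu=0$ if $\delta=0$. Euler's identity $s\psi_s+\langle\nabla_Z\psi,Z\rangle=\psi\ge s$ gives

$$
\psi_s\ge1-\eta M. \tag{17}
$$

Put $(\zeta_a',\zeta_b')=\zeta+2i\Pi'((x(a),x(b))-\bar c)$ and $\pi_0(t)=2i\,g(t,v(t))$. Define the arc $p$ by

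$$
\dot p=2i\kappa(x-u),\qquad p(b)=-\zeta_b'.
$$

Integration by parts shows that replacing $x$ by $x+h$ changes the expression $J+iP$ by

$$
\langle\zeta_a'-p(a),h(a)\rangle-\int\langle p,\dot h\rangle+o(\|h\|). \tag{18}
$$

*The endpoints.* Constant functions $h$ give $|\zeta_a'-p(a)|\le3\eta$. Since $\psi$ is smooth and $f$ is Lipschitzian, $c$ minimizes $\langle\xi,f\rangle-\langle\zeta,\cdot\rangle+4\eta|\cdot-c|$ locally on $S_0$. Varying $\theta$ as well, we obtain

$$
\begin{gathered}
|\Pi(p(a),-p(b))-\zeta|\le3\eta,\qquad \xi\in N(\Theta_k;\theta)+3\eta\mathbb B,\\
\zeta\in\partial\langle\xi,f\rangle(c)+N(S_0;c)+4\eta\mathbb B .
\end{gathered}\tag{19}
$$

*The parameters $\delta$ and $s$.* We use three variations, each with $h(a)=0$ and $\tau\downarrow0$. All of them preserve (13).

First replace $\delta$ by $\delta+\tau$ and take $\dot h=\tau\kappa p/|p|$, with $\dot h=0$ where $p=0$. This gives $\int\kappa(|p|+\pi_0)\le\mu+C\eta$.

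If $\delta>0$, replace $\delta$ by $\delta-\tau$ and take $\dot h=-\tau\Delta/\delta$. This gives $\mu\le\int\kappa(|p|+\pi_0)+C\eta$, an inequality which is trivial when $\delta=0$. Thus

$$
\Big|\mu-\int\kappa(|p|+\pi_0)\Big|\le C\eta. \tag{20}
$$

Finally, replace $s$ by $s-\tau$ and take $\dot h=\tau(v-\dot z)$. With (17), this gives

$$
\int\big(\langle p,v-\dot z\rangle+\kappa\pi_0\big)\le-\psi_s+C\eta\le\eta M-1+C\eta. \tag{21}
$$

*The pair $(u,v)$.* Needle variations (see the appendix) show that, for almost every $t$, the point $(u(t),v(t))$ minimizes on $\Gamma(t)$ the function

$$
\begin{aligned}
\Lambda_t(u',v')={}&i\kappa(t)\big(|x(t)-u'|^2+g(t,v')^2\big)-(1-s)\langle p(t),v'\rangle\\
&+6\eta\big(|u'-u(t)|+|v'-v(t)|\big).
\end{aligned}\tag{22}
$$

By (2) and (12), the point $v'$ of $F(t,x(t))$ nearest to $\dot z(t)$ satisfies $(x(t),v')\in\Gamma(t)$ and $g(t,v')=0$. Comparison with this pair gives

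$$
i\big(|x-u|^2+g(t,v)^2\big)\le C(1+\|p\|_\infty)\quad\text{a.e.}
$$

With $\eta$ fixed and $i\to\infty$, the vector $\zeta$ stays bounded because $\omega_i\to\omega^1$. So

$$\|p\|_\infty\le|\zeta|+Ci\sqrt{P(\omega_i)}=o(i).$$

We now fix $i$ so large that $iP(\omega_i)\le\eta$ and that $|x-u|\le\eta$ and $g(t,v)\le\eta$ almost everywhere. Then $|u-z|\le3\eta<\varepsilon$ and, by (12), $|v-\dot z|<R_{l+2}$. Hence $(u(t),v(t))$ minimizes $\Lambda_t$ locally on $G(t)$, and

$$
d\big((\dot p,p),N(G(t);(u,v))\big)\le12\eta+\pi_0+s|p|\quad\text{a.e.} \tag{23}
$$

Next let $v^0\in F(t,z(t))$ satisfy $|v^0-\dot z(t)|\le R_l(t)$. By (2) and (12), there is $v'$ with $(u(t),v')\in\Gamma(t)$, $|v'-v^0|\le\kappa\rho(3\eta)$, and $g(t,v')=0$. Comparison with $(u(t),v')$ in (22) gives $\langle p,v'-v\rangle\le C\eta\kappa$. Therefore

$$
h_l(t,p)\le\langle p,v-\dot z\rangle+\rho(3\eta)\kappa|p|+C\eta\kappa\quad\text{a.e.}
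$$

Integrate this inequality and use (20) and (21). For small $\eta$ we obtain

$$
0\le\int\big(h_l(t,p)+\kappa\pi_0\big)\le\big(\eta+\rho(3\eta)\big)M-\tfrac12. \tag{24}
$$

In particular, $M\ge1$ once $\eta+\rho(3\eta)\le\frac12$.

Put $\pi=(12\eta+\pi_0+s|p|)/M$, and then divide $p,\zeta,\xi,\mu$ by $M$. Take $\eta$ small enough in terms of $l$ and $\gamma$. Assertions (a) and (b) follow from the construction, (d) from (23), and (f) from (19). Assertion (e) follows from (20), (24), and

$$\int|\dot p||x-u|\le2iP(\omega_i)\le2\eta .$$

Finally, $1\le\mu+|\zeta|+|\xi|\le\sqrt3$ after the division, so (20) and (24) give (c). This proves the proposition.

**Part 2** (passage to the limit).

*Step* 1 (*bounds*). Apply Proposition 4.1 for each $l$ with $\gamma=2^{-l}$, and index the resulting objects by $l$. Put

$$
\beta_l=h_l(\cdot,p_l)+\kappa\pi_l+|\dot p_l||x_l-u_l|+|v_l-\dot z|+|\dot x_l-\dot z|.
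$$

Then $\int\beta_l\le2^{1-l}$. Hence $\beta=\sum_l l\beta_l$ is summable, and $\beta_l\to0$ almost everywhere. From now on $l$ is large, and $C$ denotes constants which are independent of $l$ but may depend on the field considered.

For $X\in\mathcal X$, let $g_l^X(t)=\langle p_l(t),X(t,x_l(t))\rangle$. Then

$$
\dot g_l^X=\langle\dot p_l,X(t,x_l)\rangle+\big\langle p_l,\ \partial_tX(t,x_l)+D_xX(t,x_l)\dot x_l\big\rangle. \tag{25}
$$

By (d), for almost every $t$ there is $(q_l,y_l)\in N(G(t);(u_l,v_l))$ within distance $\pi_l$ of $(\dot p_l,p_l)$. It satisfies

$$
\langle\dot p_l,X(t,x_l)\rangle\le\langle q_l,X(t,u_l)\rangle+C\beta_l. \tag{26}
$$

Using (1), (3), (b), and $\kappa\ge1+|\dot z|$, we deduce that

$$
\dot g_l^X\le C\big((\kappa+|v_l-\dot z|)|p_l|+l\beta_l\big). \tag{27}
$$

The fields $X(a,\cdot)$ and $X(b,\cdot)$ are constant, and $(\bar X(a),\bar X(b))\in Y$. Writing $\zeta_l=(\zeta_{l,a},\zeta_{l,b})$, we therefore get from (f)

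$$
g_l^X(a)=\langle\zeta_{l,a},\bar X(a)\rangle+o(1),\qquad g_l^X(b)=-\langle\zeta_{l,b},\bar X(b)\rangle+o(1). \tag{28}
$$

These values are bounded by (c).

Since $x_l\to z$ uniformly and $h_{l_0}\le h_l$, the spanning condition gives

$$
|p_l|\le C\Big(\sum_{j=1}^d|g_l^{X_j}|+\frac{\beta_l}{\kappa}\Big)\quad\text{a.e.} \tag{29}
$$

Let $K_l=\sum_j\|g_l^{X_j}\|_\infty$, which is finite. By (29), (a), and (b),

$$\int|v_l-\dot z||p_l|\le C2^{-l}(K_l+l).$$

Lemma 2.4, together with (27), (28), and (c), now gives $K_l\le C(1+2^{-l}K_l)$. Hence $(K_l)$ is bounded. Returning to (29) and (27), we obtain

$$
|p_l|\le C(1+\beta_l/\kappa),\qquad \dot g_l^X\le C(\kappa+\beta)\quad\text{a.e.} \tag{30}
$$

*Step* 2 (*the limit*). By (30), the functions $\kappa p_l$ have a common summable bound. Pass to a subsequence along which $\kappa p_l\to\kappa p$ weakly in $L^1$, $\zeta_l\to\zeta\in Y$, and $\xi_l\to\xi$. Then $p_l\to p$ weakly in $L^1$ as well. By (30), $p$ is essentially bounded. Choose a bounded representative with $(p(a),-p(b))=\zeta$.

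By (f), $\xi\in N_\Theta$. Since

$$\partial\langle\xi_l,f\rangle(c_l)\subset\partial\langle\xi,f\rangle(c_l)+C|\xi_l-\xi|\mathbb B,$$

we also get $\zeta\in\partial\langle\xi,f\rangle(\bar c)+N(S_0;\bar c)$.

Put $\lambda=|\xi|$. If $\lambda>0$, put $w=\xi/\lambda$. If $\lambda=0$, let $w$ be any unit vector of $N_\Theta$. Such a vector exists: optimality gives $\bar r\notin\Theta_k$, so $\Theta_k$ has a unit normal at a point nearest to $\bar r$, and these normals have a cluster point. This proves (6).

For each $X\in\mathcal X$, the functions $g_l^X$ converge weakly to $\langle p,\bar X\rangle$. By (28), (30), and Lemma 2.4, they converge outside a countable subset of $(a,b)$ to a function $p_X$ of the form stated in the theorem.

Suppose that (5) fails. Then $\xi=0$, $\zeta=0$, and $g_l^{X_j}\to0$ boundedly almost everywhere. By (29), $\int\kappa|p_l|\to0$. This contradicts (c), so (5) holds.

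For almost every $t$, the sequence $(p_l(t))$ is bounded. Let $Q(t)$ be its set of cluster points. Since $h_l(t,p_l(t))\to0$ and $R_l\uparrow R$, we have $Q(t)\subset W(t)$. The set $W(t)$ is convex, so Lemma 2.3 gives (7).

The set $\{\bar X:X\in\mathcal X\}$ has a countable subset which is dense in the uniform norm. For each member of that subset, $\langle p_l-p,\bar X\rangle\to0$ almost everywhere. Hence

$$
Q(t)\subset W(t)\cap(p(t)+E(t))\quad\text{a.e.} \tag{31}
$$

It remains to prove (8). Fix $X\in\mathcal X$ and put $\phi_l=\dot g_l^X-\langle p_l,\dot{\bar X}\rangle$. By (30) and $|\dot{\bar X}|\le C\kappa$, these functions have a common summable upper bound. By (25), (26), and the definition of $\sigma_X$, the following holds for almost every $t$:

$$
\limsup\phi_l(t)\le\sigma_X(t,y)\quad\text{along each subsequence with }p_l(t)\to y. \tag{32}
$$

For an integer $\nu\ge1$, let $\phi^\nu$ be a weak $L^1$ limit of a subsequence of $\max(\phi_l,-\nu)$. If $t_1<t_2$ are points at which $g_l^X\to p_X$, then

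$$
p_X(t_2)-p_X(t_1)\le\int_{t_1}^{t_2}\big(\phi^\nu+\langle p,\dot{\bar X}\rangle\big).
$$

Hence $\dot p_X-\langle p,\dot{\bar X}\rangle\le\phi^\nu$ almost everywhere.

Apply Lemma 2.3 to the pairs $(\max(\phi_l,-\nu),p_l)$ and use (32). For almost every $t$ and every $\nu$, we obtain a convex combination $p(t)=\sum_{j=1}^{n+2}\alpha_j^\nu y_j^\nu$, with $y_j^\nu\in Q(t)$, such that

$$
\dot p_X(t)-\langle p(t),\dot{\bar X}(t)\rangle\le\sum_j\alpha_j^\nu\max\big(\sigma_X(t,y_j^\nu),-\nu\big).
$$

Fix such a $t$, and let $\nu\to\infty$ along a subsequence with $\alpha_j^\nu\to\alpha_j$ and $y_j^\nu\to y_j\in Q(t)$. The function $\sigma_X(t,\cdot)$ is upper semicontinuous and bounded above on $Q(t)$. So the upper limit of the right-hand side is at most $\sum_{\alpha_j>0}\alpha_j\sigma_X(t,y_j)$. By (31), this is at most $\hat\sigma_X(t,p(t))$. This proves (8) and the theorem. □

## 5. Appendix.

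**• Proof of (15).** Write $\omega_i=(x_i,u_i,v_i,c_i,\theta_i,\delta_i,s_i)$. We may assume that $\alpha_i=P(\omega_i)^{1/4}>0$. Let $A_i$ be the set of times at which $|x_i-u_i|>\alpha_i$ or $g(t,v_i)>\alpha_i$, where $g$ is formed with $s_i$ and $\delta_i$. Then $\int_{A_i}\kappa\le\alpha_i^2$.

Outside $A_i$, put $(\tilde u_i,\tilde v_i)=(u_i,v_i)$. On $A_i$, put $\tilde u_i=x_i$, and let $\tilde v_i(t)$ be a measurably chosen point of $F(t,x_i(t))$ nearest to $\dot z(t)$. By (2) and (12), almost everywhere,

$$
(\tilde u_i,\tilde v_i)\in\Gamma(t),\qquad|\tilde u_i-x_i|\le\alpha_i,\qquad|\tilde v_i-\dot z|\le R_{l+1}+(\delta_i-s_i+\alpha_i)\kappa .
$$

Also, $\int|\tilde v_i-v_i|\le2(l+2)\alpha_i^2$. Define

$$
x_i'(t)=x_i(t)+(1-s_i)\int_a^t(\tilde v_i-v_i)+\chi_i(t),
$$

where $\chi_i$ is the affine function for which

$$(x_i'(a),x_i'(b))=\bar c+\Pi\big((x_i(a),x_i(b))-\bar c\big).$$

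Since $P(\omega_i)\to0$, we have $\|\chi_i\|\to0$ and $\|x_i'-x_i\|\to0$.

For large $i$, let $v_i'(t)$ be a measurably chosen point of $F(t,x_i'(t))$ nearest to $\tilde v_i(t)$. By (2), $|v_i'-\tilde v_i|\le\epsilon_i\kappa$, where $\epsilon_i=\rho(\alpha_i+\|x_i'-x_i\|)\to0$. Put

$$
\delta_i'=\delta_i+\alpha_i+\epsilon_i+|\dot\chi_i|,\qquad\omega_i'=(x_i',x_i',v_i',c_i,\theta_i,\delta_i',s_i).
$$

The residual of $\omega_i'$ in (13) is $\Delta_i+\dot\chi_i+(1-s_i)(\tilde v_i-v_i')$, whose norm is at most $\delta_i'\kappa$. Moreover, for large $i$,

$$|v_i'-\dot z|\le R_{l+1}+(\delta_i'-s_i)\kappa<R_{l+2}.$$

Hence $\omega_i'\in\Omega_0$. Since also $\int|x_i-u_i|\to0$, we conclude that $d(\omega_i',\omega_i)\to0$.

**• The pair $(u(t),v(t))$ minimizes (22).** Let $(u',v')$ be a measurable selection of $\Gamma$. Let $t\in(a,b)$ be a Lebesgue point of $\kappa$ and of the summable function

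$$D(t')=\Lambda_{t'}(u'(t'),v'(t'))-\Lambda_{t'}(u(t'),v(t')).$$

Replace $(u,v)$ by $(u',v')$ on $[t,t+\tau]$. At the same time replace $x$ by $x+h$, where $h(a)=0$, $\dot h=(1-s)(v'-v)$ on that interval, and $\dot h=0$ elsewhere. The residual $\Delta$ is unchanged, and $\|h\|=O(\tau)$.

The mixed term in the expansion of $iP$ is

$$2i\int_t^{t+\tau}\kappa\langle u-u',h\rangle=O(\tau^2).$$

By (18), the increment of (16) is therefore at most $\int_t^{t+\tau}D+o(\tau)$. Local minimality gives $D(t)\ge0$. Now let $(u',v')$ run through a pointwise dense sequence of selections, and use the continuity of $\Lambda_t$.

**• The change of time preserves local optimality.** Let $(x,\tau)$ be feasible for the problem in the proof of Corollary 3.2. Then $\tau$ is a bi-Lipschitz bijection of $[a,b]$. The arc $x\circ\tau^{-1}$ is feasible for (P) and has the same endpoints as $x$. Furthermore,

$$
\|x\circ\tau^{-1}-z\|=|x(a)-z(a)|+\int|\dot x-(\dot z\circ\tau)\dot\tau| .
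$$

Let $(x,\tau)\to(z,\mathrm{id})$ in $W^{1,1}$. Then $\dot z\circ\tau\to\dot z$ in $L^1$. This is clear when $\dot z$ is continuous, and the general case follows by density because $\dot\tau\ge\frac12$. Since $\dot z$ is bounded, the displayed quantity tends to zero. Hence $(z,\mathrm{id})$ is a local solution.

## REFERENCES

[1] L. AMBROSIO, O. ASCENZI, AND G. BUTTAZZO, *Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands*, J. Math. Anal. Appl., 142 (1989), pp. 301–316.

[2] S. BELLAASSALI AND A. JOURANI, *Necessary optimality conditions in multiobjective dynamic optimization*, SIAM J. Control Optim., 42 (2004), pp. 2043–2061.

[3] P. BETTIOL, A. BOCCIA, AND R. B. VINTER, *Stratified necessary conditions for differential inclusions with state constraints*, SIAM J. Control Optim., 51 (2013), pp. 3903–3917.

[4] P. BETTIOL AND C. MARICONDA, *A new variational inequality in the calculus of variations and Lipschitz regularity of minimizers*, J. Differential Equations, 268 (2020), pp. 2332–2367.

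[5] F. H. CLARKE, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[6] N. D. CUONG, A. Y. KRUGER, AND N. H. THAO, *Extremality of families of sets and set-valued optimization*, arXiv:2407.20473, 2024.

[7] A. V. DMITRUK AND N. P. OSMOLOVSKII, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, arXiv:2202.01707, 2022.

[8] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[9] G. H. HARDY, *Weierstrass's non-differentiable function*, Trans. Amer. Math. Soc., 17 (1916), pp. 301–325.

[10] A. D. IOFFE, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[11] A. D. IOFFE, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl., 182 (2019), pp. 285–309.

[12] P. D. LOEWEN AND R. T. ROCKAFELLAR, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim., 32 (1994), pp. 442–470.

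[13] B. S. MORDUKHOVICH, J. S. TREIMAN, AND Q. J. ZHU, *An extended extremal principle with applications to multiobjective optimization*, SIAM J. Optim., 14 (2003), pp. 359–379.

[14] S. MÜLLER AND V. ŠVERÁK, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. (2), 157 (2003), pp. 715–742.

[15] R. T. ROCKAFELLAR, *Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis*, SIAM J. Control Optim., 34 (1996), pp. 1300–1314.

[16] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[17] H. J. SUSSMANN, *A very non-smooth maximum principle with state constraints*, in Proceedings of the 44th IEEE Conference on Decision and Control, Seville, 2005.

[18] R. B. VINTER AND H. ZHENG, *Necessary conditions for optimal control problems with state constraints*, Trans. Amer. Math. Soc., 350 (1998), pp. 1181–1204.

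[19] Q. J. ZHU, *Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints*, SIAM J. Control Optim., 39 (2000), pp. 97–112.
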